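# Coordinate Descent for Rank Regression with Little or No Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Wang and Zou (2024) smoothed the Wilcoxon rank loss by convolution because coordinate descent can stall on the original loss. We study how far their bandwidth can be reduced. The errors are i.i.d., the difference of two errors has a bounded density, and no moments are assumed.

We first set the bandwidth to zero. Under their design and sparsity conditions, every coordinatewise minimum of the $\ell_1$-penalized rank loss with at most $cn^{3/4}(\log p)^{1/4}$ nonzero coefficients attains their rate. A random sign design shows that this order cannot be increased.

For unpenalized regression with a standard Gaussian design, $p\to\infty$ and $p\log^2n=o(n)$, we find the asymptotic distance from the rank estimator to the farthest coordinatewise minimum. It is statistically negligible exactly when $p=o(n^{3/4})$, and it diverges at $p=n^{4/5}$, with constant one.

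In the same setting, with a bounded error density, a Gaussian kernel of bandwidth $\exp(-n^{\epsilon/4})$ removes the obstruction for $p\le n^{1-\epsilon}$. Randomized exact coordinate descent then reaches statistical precision from every bounded start in $O(\log n)$ sweeps. For $p\gg n^{3/4}$, a logarithmic dependence on the bandwidth is unavoidable.

**Keywords:** Bandwidth, Convolution, Coordinate descent, Lower bound, Rank regression

# 1 Introduction

Wilcoxon rank regression minimizes the average absolute difference between residuals. It tolerates heavy tails and loses little efficiency under normal errors, and Wang et al. (2020) extended its theory to sparse high-dimensional models. Its loss is neither smooth nor separable, so a point can be optimal along every coordinate axis without being a minimizer (Tseng, 2001). We call a coordinatewise minimum a *stall point*.

This difficulty led Zhou, Wang and Zou (2024), henceforth ZWZ, to convoluted rank regression (CRR). They convolve the absolute value with a kernel of bandwidth $h$, recover the statistical guarantees of rank regression, and compute the estimator by a form of coordinate descent. Their default bandwidth has order $n^{-1/5}$. The later inference theory of Cai et al. (2024) keeps $h$ bounded away from zero. Neither paper asks how bad the stall points are, or how much smoothing is needed to escape them.

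The closest earlier work is of three kinds. For least absolute deviations (LAD), the possibility of stalling is well known (Li and Arce, 2004; Wu and Lange, 2008). For subgradient methods, random errors make a nonsmooth loss behave like a smooth one down to statistical precision. See Shen et al. (2023), and Chen et al. (2026), who include rank regression. These results do not cover exact coordinate minimization, whose steps can shrink to zero at a kink. For smooth losses, the rates of Nesterov (2012) depend on the largest coordinatewise curvature, which for CRR grows like $1/h$ as $h\to0$. We know of no earlier result on the statistical error of the stall points of rank regression.

Our analysis starts from a count of ties. With $k$ nonzero coefficients, at most $k(k+1)/2$ pairs of residuals can be tied. They can block a partial derivative of order $k^2/n^2$, while the sampling noise in that derivative has order $n^{-1/2}$. The two orders meet at $k=n^{3/4}$. We show that the worst case of this count does occur, and we obtain exact constants for Gaussian designs.

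A second mechanism makes these stall points fragile. A step along a Gaussian column perturbs the residuals much as added noise would, so coordinate descent smooths the loss as it runs. We capture this by a potential function built from the CRR losses at a continuum of bandwidths. The resulting convergence bound involves $h$ only through $\log(1/h)$.

Section 2 characterizes stall points. Section 3 gives matching upper and lower bounds at $h=0$, and Section 4 treats small positive bandwidths. All proofs are in the Appendix. References to ZWZ follow the numbering of their manuscript version.

# 2 Stall Points of Rank Regression

## 2.1 Notation and definitions

The model is $y=X\beta^*+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has rows $x_i^{\mathrm T}$ and columns $X_j$. Let $\mathbb A$ be the support of $\beta^*$ and $s=|\mathbb A|$. Write $u=\beta-\beta^*$ and $r=y-X\beta=\varepsilon-Xu$. The norm $\|\cdot\|$ is Euclidean or spectral.

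All limits are as $n,p\to\infty$, and "w.h.p." means with probability tending to one. The positive constants $c,C$ may change between occurrences. They may depend on the error law and on other fixed parameters, but not on $n,p,s,h$.

Define
$$Q(\beta)=\frac1n\sum_{i<l}|r_i-r_l|,\qquad \mathcal L(\beta)=\frac{2Q(\beta)}{n-1}.$$
For weights $w_j\ge0$, the objective
$$\mathcal L(\beta)+\sum_{j=1}^pw_j|\beta_j| \tag{2.1}$$
is problem (4.1) of ZWZ at $h=0$.

## 2.2 Coordinatewise minima

An *exact coordinate update* minimizes the objective over one coordinate, and leaves that coordinate unchanged if it is already optimal. *Randomized* coordinate descent chooses the coordinates independently and uniformly. A *sweep* is $p$ updates.

Stall points are the fixed points of this algorithm. Conversely, almost surely all its limit points are stall points. Indeed, the average decrease offered by the $p$ coordinates is lower semicontinuous in $\beta$, and its expectations along the iterates are summable.

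With $\operatorname{sgn}(0)=0$, put
$$a_i(r)=\frac1n\sum_l\operatorname{sgn}(r_i-r_l),\qquad \zeta(\beta)=-X^{\mathrm T}a(r),\qquad \sigma_j(\beta)=\frac1n\sum_{i<l:\,r_i=r_l}|x_{ij}-x_{lj}|.$$
The vector $\zeta(\beta)$ is a subgradient of $Q$.

**Lemma 1.** *(i) A point $\beta$ is a stall point of (2.1) if and only if, for every $j$, some $z_j\in\partial|\beta_j|$ satisfies*
$$\big|\zeta_j(\beta)+(n-1)w_jz_j/2\big|\le\sigma_j(\beta).$$

*(ii) Suppose that $\varepsilon$ has a density given $X$. Almost surely, for all $\beta$, the sizes $n_1,n_2,\ldots$ of the classes of equal residuals satisfy $\sum_b(n_b-1)\le k$, where $k=\|\beta\|_0$. Hence at most $k(k+1)/2$ pairs are tied.*

# 3 Theoretical Results Without Smoothing

## 3.1 $\ell_1$-penalized rank regression

The next two conditions restate Assumptions 2–4 of ZWZ.

**Assumption 1.** *The errors are i.i.d. with a fixed density $f$. The density $g$ of $\varepsilon_1-\varepsilon_2$ is at most $\mu_0$ everywhere and at least $\mu_1>0$ on some interval $[-\delta_1,\delta_1]$.*

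**Assumption 2.** *The design is fixed, its columns sum to zero, and $|x_{ij}|\le M$. For a constant $\rho>0$, we have $\|Xu\|^2\ge\rho n\|u\|^2$ whenever $\|u_{\mathbb A^c}\|_1\le3\|u_{\mathbb A}\|_1$.*

**Theorem 1.** *Let Assumptions 1 and 2 hold with $1\le s=o(\sqrt{n/\log p})$. Set all weights equal to $\lambda=c_0\sqrt{\log p/n}$, where $c_0>8\sqrt2M$ is fixed. There are $c,C>0$ such that w.h.p. every stall point of (2.1) with $\|\beta\|_0\le cn\sqrt\lambda$ satisfies*
$$\|\beta-\beta^*\|\le C\sqrt{\frac{s\log p}{n}}.$$

This is the rate in Theorem 2 of ZWZ, with the same tuning parameter and no smoothing. The additional condition concerns only the size of the fitted model. It permits order $n^{3/4}(\log p)^{1/4}$ variables, far more than $s$. The next theorem shows that this order is optimal.

**Theorem 2.** *Let Assumption 1 hold, and let the entries of $X$ be independent random signs, independent of the errors. Suppose that $p\ge n$, $1\le s=o(n/\log p)$ and $\lambda\ge\sqrt{\log p/n}$. There are $c,C>0$ with the following property. If*
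$$\max\{3s,\,Cn\sqrt\lambda\}\le k\le n,$$
*then w.h.p. some $\beta$ with $\|\beta\|_0\le k$ is a stall point of (2.1) for all $w\in[0,\lambda]^p$ simultaneously, and*
$$\|\beta-\beta^*\|\ge c\min\{1,\;k^{5/2}/n^2\}.$$

**Remark 1.** Centering the columns does not change the loss. The centered sign design satisfies Assumption 2 w.h.p. with $M=2$. This follows from the restricted eigenvalue bound for sub-Gaussian designs with $s\log p=o(n)$ (Rudelson and Zhou, 2013), since the column means are uniformly $O_p(\sqrt{\log p/n})$. The example therefore lies within the scope of Theorem 1. As $k$ crosses the order $n\sqrt\lambda$, the worst error jumps from $O(\lambda\sqrt s)$ to at least $c\lambda\sqrt k$.

**Remark 2.** Theorem 2 covers all the weights produced by local linear approximation of the SCAD or MCP penalty. If the subproblems are solved by coordinate descent warm-started at this point, no number of reweighting steps moves it.

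## 3.2 The farthest stall point under a Gaussian design

We now remove the penalty. The resulting problem has the form of the oracle problem (3.1) of ZWZ, with $p$ the number of fitted coefficients.

**Assumption 3.** *The entries of $X$ are i.i.d. $N(0,1)$ and independent of the errors, and $p\log^2n=o(n)$.*

Let $\hat\beta$ be any minimizer of $Q$, and define
$$\Delta_n=\sup\{\|\beta-\hat\beta\|:\beta\text{ is a stall point of }Q\},\qquad \kappa_n=\frac{p^{5/2}}{n^2},$$
$$b(R)=\mathbb E\exp\Big\{-\frac{(\varepsilon_1-\varepsilon_2)^2}{4R^2}\Big\}.$$
The function $b$ increases strictly from $0$ to $1$ on $(0,\infty)$.

**Theorem 3.** *Let Assumptions 1 and 3 hold.*

*(i) If $\limsup\kappa_n<1$, then*
$$\Delta_n=\{1+o_p(1)\}\,b^{-1}(\kappa_n)+o_p\big(\sqrt{p/n}\big).$$
*In particular, if $p/n^{3/4}\to\alpha\in[0,\infty)$, then $\Delta_n/\|\hat\beta-\beta^*\|\to\alpha^2\sqrt{3/\pi}$ in probability.*

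*(ii) If $\liminf\kappa_n\ge1$, then $\Delta_n\to\infty$ in probability.*

Thus all stall points are equivalent in norm to the rank estimator exactly when $p=o(n^{3/4})$. They are uniformly consistent exactly when $p=o(n^{4/5})$. Neither the limiting ratio in (i) nor the critical value in (ii) depends on the error law. For $N(0,\sigma^2)$ errors, $b^{-1}(\kappa)=\sigma\kappa/\sqrt{1-\kappa^2}$.

The failure is computational, since $\hat\beta$ itself has error $O_p(\sqrt{p/n})$ throughout Assumption 3. A familiar initial estimator already exhibits it.

**Corollary 1.** *Let Assumptions 1 and 3 hold with $p^4/(n^3\log n)\to\infty$. Let $\tilde\beta$ be the slope of an LAD fit with intercept that interpolates $p+1$ observations, taking the lexicographically first index set if there are several. If $\|\tilde\beta-\beta^*\|=O_p(\sqrt{p/n})$, then w.h.p. $\tilde\beta$ is a stall point of $Q$.*

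In this regime, exact coordinate descent started at the LAD fit returns that fit unchanged.

# 4 Computation With a Vanishing Bandwidth

We use the Gaussian kernel, so that $|t|$ is replaced by $L_h(t)=\mathbb E|t+hZ|$ with $Z\sim N(0,1)$. Let $\beta^{(N)}$ be the result of $N$ exact coordinate updates on the unpenalized CRR loss. Put $\vartheta_n=p\log^2n/n$.

**Theorem 4.** *Let Assumptions 1 and 3 hold.*

*(i) Suppose that $f$ is bounded, and fix $R_0>0$. Let $h=h_n$ be deterministic with $0<h\le p\log n/n$. W.h.p., for all starts with $\|\beta^{(0)}-\beta^*\|\le R_0$ and all $N$, randomized coordinate descent satisfies*
$$\mathbb E\big[\|\beta^{(N)}-\hat\beta\|^2\mid X,y\big]\le Ce^{-cN/p}+C\,\frac pn\Big\{\sqrt{\vartheta_n}+\vartheta_n\log^3\frac nh\Big\}.$$

*(ii) Suppose that $p/n^{3/4}\to\infty$. W.h.p. there is a start with*
$$\|\beta^{(0)}-\beta^*\|\le C,\qquad \|\beta^{(0)}-\hat\beta\|\ge c\min(\kappa_n,1)\gg\sqrt{p/n},$$
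*such that $\|\beta^{(N)}-\beta^{(0)}\|\le hn^N$ for every $h>0$, every $N$ and every order of the coordinates.*

If $p\le n^{1-\epsilon}$, part (i) allows $h=\exp(-n^{\epsilon/4})$. After $O(\log n)$ sweeps the iterate is within $o_p(\sqrt{p/n})$ of the unsmoothed rank estimator. By comparison, the majorized update of ZWZ changes an unpenalized coefficient by $O(h)$, so it needs order $1/h$ sweeps to move that coefficient by a constant.

Part (ii) shows that at least $\log(1/h)/\log n-1$ updates can be necessary. Above $n^{3/4}$ there is therefore no polynomial bound over all bounded starts if $\log(1/h)$ grows faster than every power of $n$.

**Remark 3.** Theorem 4 counts exact line searches. It concerns the unpenalized isotropic Gaussian model, and its two parts do not identify the best power of $n$ allowed in $\log(1/h)$. Our lower bounds use data-dependent starts, and we do not claim that descent from zero reaches them.

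# Appendix: Proofs

We use the standard inequalities of Hoeffding, Bernstein and McDiarmid, symmetrization and contraction, and Gaussian and spherical concentration (Boucheron, Lugosi and Massart, 2013). We also use two further facts.

First, an average over all pairs is a convex combination of averages over $\lfloor n/2\rfloor$ disjoint pairs. By Jensen's inequality, bounds on exponential moments and on expected suprema carry over from independent sums (Hoeffding, 1963).

Second, for $\nu\le d$, the singular values of a $\nu\times d$ standard Gaussian matrix lie within $\sqrt\nu+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$. For a random sign matrix, they lie within $C\sqrt\nu+x$ of $\sqrt d$ with probability at least $1-2e^{-cx^2}$ (Vershynin, 2012).

## A.1 Proof of Lemma 1

The restriction of $Q$ to the $j$th coordinate line has subdifferential $[\zeta_j-\sigma_j,\zeta_j+\sigma_j]$. This gives (i).

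If (ii) fails, some $k+1$ tied pairs form a forest. The corresponding differences $y_i-y_l$ have a joint density in $\mathbb R^{k+1}$ given $X$. They also lie in a subspace of dimension at most $k$, determined by $X$, the forest and the support of $\beta$. Each of these finitely many events has probability zero. ∎

## A.2 Proof of Theorem 1

Choose $\theta\in(8\sqrt2M/c_0,1)$. Each entry of $\nabla\mathcal L(\beta^*)$ has mean zero and changes by at most $8M/n$ when one error changes. McDiarmid's inequality gives $\|\nabla\mathcal L(\beta^*)\|_\infty\le\theta\lambda/2$ w.h.p.

Let $\beta$ be a stall point with $k\le cn\sqrt\lambda$ nonzero entries. By Lemma 1, the objective has a subgradient $\xi$ at $\beta$ with
$$\|\xi\|_\infty\le\frac{2Mk(k+1)}{n(n-1)}\le\frac{(1-\theta)\lambda}2,$$
provided that $c$ is small. So $\beta$ is a global minimizer of the objective minus the linear function $\langle\xi,\cdot\rangle$.

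Put $B(u)=\mathcal L(\beta^*+u)-\mathcal L(\beta^*)-\nabla\mathcal L(\beta^*)^{\mathrm T}u$. By convexity, every $u$ on the segment from $0$ to $\beta-\beta^*$ satisfies
$$0\le B(u)\le\frac\lambda2\big(3\|u_{\mathbb A}\|_1-\|u_{\mathbb A^c}\|_1\big). \tag{A.1}$$

Let $R=C_1\lambda\sqrt s$, and suppose that the segment contains a point with $\|u\|=R$. This point lies in the cone of Assumption 2, so $\|u\|_1\le4\sqrt sR$. Hence $|(x_i-x_l)^{\mathrm T}u|=O(s\lambda)\le\delta_1$ for large $n$.

For $|t|\le\delta_1$ we have $\mathbb E(|\varepsilon_1-\varepsilon_2-t|-|\varepsilon_1-\varepsilon_2|)\ge\mu_1t^2$. The mean function $\bar B=\mathbb EB$ therefore satisfies
$$\bar B(u)\ge\frac{2\mu_1\|Xu\|^2}{n-1}\ge2\mu_1\rho R^2.$$

Each summand of $B$ is a 2-Lipschitz function of $(x_i-x_l)^{\mathrm T}u$ that vanishes at zero. Reduction to disjoint pairs, symmetrization and contraction bound the expected supremum of $|B-\bar B|$ over $\|u\|_1\le4\sqrt sR$ by $C\lambda\sqrt sR$. This supremum has bounded differences $C\sqrt sR/n$, so the same bound holds w.h.p. with a larger $C$.

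Now (A.1) gives $2\mu_1\rho R^2\le C\lambda\sqrt sR$, where $C$ does not depend on $C_1$. This is impossible for large $C_1$. ∎

## A.3 Proof of Theorem 2

The hypotheses imply $\log p=o(k)$ and $\sqrt{k\log n}=o(k^2/n)$.

**Construction.** Take disjoint $J_1,J_2\subset\mathbb A^c$ of size $k'=\lfloor k/3\rfloor$. The first block will carry the estimation error and the second will create ties. For small constants $c_1\le1/4$ and $c_2\le1$, chosen in that order, put
$$\nu=\lfloor c_1k'\rfloor,\quad R=c_2\min(1,k^{5/2}/n^2),\quad z=X_{J_1}\mathbf 1/\sqrt{k'},\quad e=\varepsilon-Rz.$$

W.h.p. half of the $e_i$ lie in a fixed bounded interval. By the pigeonhole principle we can then choose, using only $e$, a set $T$ of size $\nu$ and a number $e_*$ with $|e_i-e_*|\le Ck/n$ on $T$. Let
$$Y=X_{T,J_2},\qquad G=YY^{\mathrm T},\qquad \tilde e=e_T-e_*\mathbf 1,\qquad d=Y^{\mathrm T}G^{-1}\tilde e.$$
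Define $\beta$ by adding $R/\sqrt{k'}$ to $\beta^*$ on each coordinate of $J_1$, and adding $d$ on $J_2$. Then $\|\beta\|_0\le k$ and $\|\beta-\beta^*\|\ge R$. The residual vector $r=e-X_{J_2}d$ equals $e_*$ on $T$.

Given $e$, the matrix $Y$ has independent sign entries. So $G\succeq(k'/2)I$ w.h.p., and $\|d\|\le Ck/n$. Also $G_j=G-Y_jY_j^{\mathrm T}\succeq(k'/4)I$, and
$$d_j=\frac{Y_j^{\mathrm T}G_j^{-1}\tilde e}{1+Y_j^{\mathrm T}G_j^{-1}Y_j}.$$
The column $Y_j$ is independent of $(G_j,\tilde e)$. Given $e$, the rows of $X_{J_2}$ outside $T$ are independent of $d$. Hoeffding's inequality now gives, w.h.p.,
$$2\|d\|_\infty\le\delta:=\frac{C\sqrt{k\log n}}n,\qquad \|r-e\|_\infty\le\delta':=\frac{Ck\sqrt{\log n}}n. \tag{A.2}$$

**The ties.** Given $(\varepsilon,z)$, the entries of each column are independent. Their means are $z_i/\sqrt{k'}$ for $j\in J_1$ and zero otherwise. Since $\|z\|_\infty=O_p(\sqrt{\log n})$, w.h.p. $|\sum_{i\in T}x_{ij}|\le\nu/2$ for all $j$. Therefore
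$$\sigma_j(\beta)\ge\frac{\nu^2-(\sum_{i\in T}x_{ij})^2}{2n}\ge\frac{\nu^2}{4n}\quad\text{for all }j. \tag{A.3}$$

**The subgradient.** There are three cases.

(a) If $j\notin J_1\cup J_2$, then $X_j$ is independent of $r$. Hence $|\zeta_j|\le C\sqrt{n\log p}$ for all such $j$, w.h.p.

(b) For $j\in J_1$, condition on $(\varepsilon,z,X_{J_2})$. Hoeffding's inequality gives, w.h.p. for all these $j$,
$$|\zeta_j|\le|z^{\mathrm T}a(r)|/\sqrt{k'}+C\sqrt{n\log p}.$$
The statistic $z^{\mathrm T}a(e)=n^{-1}\sum_{i<l}(z_i-z_l)\operatorname{sgn}(e_i-e_l)$ has mean at most $2\mu_0nR$ in absolute value, and variance $O(n)$. By (A.2) and $g\le\mu_0$,
$$|z^{\mathrm T}\{a(r)-a(e)\}|\le\frac2n\sum_{i\ne l}|z_i|\,1\{|e_i-e_l|\le2\delta'\}=O_p(n\delta').$$
Thus $\max_{j\in J_1}|\zeta_j|\le2\mu_0nR/\sqrt{k'}+C\sqrt{n\log p}+o_p(k^2/n)$.

(c) For $j\in J_2$, condition on $(e,Y)$. Changing one remaining row of $X_{J_2}$ changes $\zeta_j$ by at most 4. So w.h.p. all these $\zeta_j$ are within $C\sqrt{n\log p}$ of their conditional means.

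The rows in $T$ share one score, so they contribute at most $|\sum_{i\in T}x_{ij}|$ to the mean. W.h.p. this is at most $C\sqrt{k\log p}$ for all $j\in J_2$. For $i\notin T$ and $l\ne i$, averaging over the sign $x_{ij}$ gives, conditionally,
$$|\mathbb E\,x_{ij}\operatorname{sgn}(r_i-r_l)|\le\mathrm P(|r_i-r_l|\le\delta).$$

Divide the line into bins of length $\delta$, and let $V$ be the sum of the squared bin counts of $e$. Then $\mathbb EV\le n+2\mu_0n^2\delta=o(k^2)$. For any shift $t$, Cauchy–Schwarz shows that at most $CV$ pairs satisfy $|e_i-e_l-t|\le\delta$. Also, at most $C\sqrt V$ indices satisfy $|e_i-t|\le\delta$.

The shifts $r_i-e_i$, $i\notin T$, are conditionally i.i.d. The rows outside $T$ therefore contribute at most $C(V+\nu\sqrt V)/n=o_p(k^2/n)$ to the mean, uniformly in $j$.

Combining the three cases,
$$\|\zeta(\beta)\|_\infty\le Cc_2k^2/n+C\sqrt{n\log p}+o_p(k^2/n).$$
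Take $c_2$ small and $k/(n\sqrt\lambda)$ large. Then (A.3) gives $|\zeta_j|+n\lambda/2\le\sigma_j$ for all $j$, w.h.p. Lemma 1(i) completes the proof. ∎

## A.4 Lemmas for the Gaussian design

Assumptions 1 and 3 hold from now on. Put $m=p\log n$, so that $m/n=o(\sqrt{p/n})$.

The vector $S=X^{\mathrm T}a(\varepsilon)$ has law $N(0,\frac{n^2-1}{3n}I)$. We work on the event $\|X\|\le3\sqrt n$, $\|S\|\le\sqrt{np}$, which holds w.h.p. On this event $Q$ is $3n$-Lipschitz.

Let $\varsigma=\varepsilon_1-\varepsilon_2$, $z=x_1-x_2$ and $q(u)=\frac12\mathbb E(|\varsigma-z^{\mathrm T}u|-|\varsigma|)$. A bounded density with nonnegative Fourier transform has an integrable transform, so we may take $g$ to be continuous. Differentiation gives
$$\nabla q(u)=\frac{b(\|u\|)}{\sqrt\pi}\frac u{\|u\|},\qquad \nabla^2q(u)=\mathbb E\{g(z^{\mathrm T}u)zz^{\mathrm T}\}. \tag{A.4}$$
The Hessian is continuous and positive definite, and it equals $2g(0)I$ at zero. Hence $cI\preceq\nabla^2q\preceq CI$ on each fixed ball. Moreover, $b$ is bi-Lipschitz on bounded intervals and $b(R)\sim2\sqrt\pi g(0)R$ as $R\to0$.

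**Lemma 2.** *Fix $R$. W.h.p., for all $\|u\|\le R$ and all $\xi\in\partial Q(\beta^*+u)$,*
$$\|\xi+S-n\nabla q(u)\|\le C\big(\sqrt{nm\|u\|}+m\big).$$

*Proof.* For a unit vector $\theta$, let
$$U(u,\theta)=n\{Q(\beta^*+u+\theta/n)-Q(\beta^*+u)\}+S^{\mathrm T}\theta.$$
This is $(n-1)/2$ times a U-statistic whose kernel is bounded in absolute value by
$$2|z^{\mathrm T}\theta|\,1\{|\varsigma|\le|z^{\mathrm T}u|+|z^{\mathrm T}\theta|/n\}.$$
The $j$th absolute moment of the kernel is thus at most $j!\,C^j(\|u\|+1/n)$. Also $\mathbb EU=n\nabla q(u)^{\mathrm T}\theta+O(1)$. For $x\ge1$, Bernstein's inequality gives $|U-\mathbb EU|\le C(\sqrt{nx\|u\|}+x)$ with probability at least $1-2e^{-x}$.

Take $x=Cm$ and apply a union bound over $n^{-4}$-nets for $u$ and $\theta$. The bound extends to all $(u,\theta)$ because $U$ is $Cn^2$-Lipschitz. Finally, convexity gives $(\xi+S)^{\mathrm T}\theta\le U(u,\theta)$ for every $\theta$. ∎

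**Lemma 3.** *Fix $\kappa<1$. W.h.p., uniformly over $\beta$ and $\xi\in\partial Q(\beta)$ with $\sqrt\pi\|\xi\|/n\le\kappa$, we have $\|u\|\le C(\|\xi\|/n+\sqrt{p/n})$ and*
$$\|\beta-\hat\beta\|=\{1+o(1)\}\,b^{-1}(\sqrt\pi\|\xi\|/n)+o(\sqrt{p/n}).$$
*Every $\xi$ in this range is a subgradient at some point. Furthermore,*
$$\|\hat\beta-\beta^*\|=\{1+o_p(1)\}\frac{\sqrt{p/n}}{\sqrt{12}\,g(0)}.$$

*Proof.* Choose $R$ with $b(R)>\kappa$. By Lemma 2, all radial derivatives of $Q$ on $\|u\|=R$ exceed $n\kappa/\sqrt\pi$. By convexity, $Q-\langle\xi,\cdot\rangle$ has minimizers, and they all lie inside this ball.

Lemma 2 and (A.4) then give the bound on $\|u\|$, together with
$$\nabla q(u)=(\xi+S)/n+o\big(\|\xi\|/n+\sqrt{p/n}\big).$$
Along sequences with $\|\xi\|/n\to0$, the left side is $\{2g(0)+o(1)\}u$. The case $\xi=0$ gives the last assertion, and subtracting that case gives the formula for $\|\beta-\hat\beta\|$.

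Along sequences with $\|\xi\|/n$ bounded below, we have $b(\|u\|)=\sqrt\pi\|\xi\|/n+o(1)$ and $\|\hat\beta-\beta^*\|\to0$. This gives the same formula. Uniformity follows by passing to subsequences. ∎

For a partition $\mathcal P$ of the rows, let $\sigma_j^{\mathcal P}=n^{-1}\sum|x_{ij}-x_{lj}|$, where the sum is over pairs $i<l$ in a common class. Let $\bar\sigma^{\mathcal P}$ be its mean for fixed $\mathcal P$. This mean is $2/(n\sqrt\pi)$ times the number of such pairs. We write $\sigma_j^T$ when $T$ is the only nontrivial class.

**Lemma 4.** *W.h.p., $\|\sigma^{\mathcal P}-\bar\sigma^{\mathcal P}\mathbf 1\|\le Cm$ for all partitions whose class sizes satisfy $\sum_b(n_b-1)\le p$.*

*Proof.* At most $2p$ rows lie in nontrivial classes, and each lies in at most $p$ pairs. So $\sigma_j^{\mathcal P}$ is a Lipschitz function of $X_j$ with constant $L=\sqrt2p^{3/2}/n$. The norm in the statement is then $L$-Lipschitz in $X$ for the Frobenius norm, and its mean is at most $L\sqrt p$.

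Each partition is determined by a forest with at most $p$ edges, so there are at most $n^{2p}$ partitions. Gaussian concentration gives the uniform bound $CL\sqrt m\le Cm$. ∎

**Lemma 5.** *Fix $R$ and $\eta\in(0,1)$, and let $\nu=\lfloor(1-\eta)p\rfloor$. W.h.p., every $\beta$ with $\|u\|\le R$ is within $Cm/n$ of a point with $\nu$ equal residuals.*

*Proof.* Since $\|Xu\|\le3R\sqrt n$, w.h.p. one fixed bounded interval contains half of the residuals for every such $u$.

Take an $n^{-1}$-net of nonzero points in the ball, of size at most $e^{Cm}$. Fix a net point $u$ and condition on $(\varepsilon,Xu)$. If half of its residuals lie in that interval, select $J=\lceil C_1\log n\rceil$ disjoint groups of $\nu$ rows whose residuals all lie in one interval of length $Cm/n$.

The projections of these rows onto $u^\perp$ are independent standard Gaussian vectors. Each group has smallest singular value at least $\eta\sqrt p/4$, except with probability $2e^{-c\eta^2p}$. For large $C_1$, a union bound shows that w.h.p. every net point has a successful group.

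The residuals of that group can be equalized by a change of $u$ with norm at most $C\sqrt\nu(m/n)/(\eta\sqrt p)$. ∎

**Lemma 6.** *Suppose that $p\ge cn^{3/4}$. Let $\mathbb O$ be the orthogonal group or its subgroup fixing $\mathbf 1$. Let a set $T$ of at most $p+1$ rows and a vector $\gamma$ be functions of $(X,\varepsilon)$. Suppose that replacing $X$ by $XO$, $O\in\mathbb O$, preserves $T$ and sends $\gamma$ to $O^{\mathrm T}\gamma$. Then w.h.p.*
$$\|\gamma\|_\infty\le C\|\gamma\|\sqrt{\frac{\log n}p},\qquad \min_j\sigma_j^T\ge\frac{|T|^2}{n\sqrt\pi}-o\Big(\frac{p^2}n\Big).$$

*Proof.* Let $O$ be an independent Haar element of $\mathbb O$. Since $XO$ has the law of $X$, it suffices to prove the claims for $XO$. Condition on $(X,\varepsilon)$.

All columns $O_j$ are uniform on one sphere. It has dimension at least $p-2$, radius at most one, and a center of norm at most $p^{-1/2}$. Spherical concentration of $\gamma^{\mathrm T}O_j$ gives the first claim.

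The map $\theta\mapsto n^{-1}\sum_{i<l\in T}|(x_i-x_l)^{\mathrm T}\theta|$ has Lipschitz constant at most $Cp^{3/2}/\sqrt n$. Its values at $O_1,\ldots,O_p$ are therefore w.h.p. within $Cp\sqrt{\log n/n}=o(p^2/n)$ of one number. By Lemma 4 applied to $XO$, their average is $|T|(|T|-1)/(n\sqrt\pi)+O(m/\sqrt p)$. Finally, $m/\sqrt p=o(p^2/n)$. ∎

## A.5 Proofs of Theorem 3 and Corollary 1

**Upper bound.** By Lemmas 1 and 4, w.h.p. every stall point satisfies
$$\|\zeta(\beta)\|\le\|\sigma(\beta)\|\le n\kappa_n/\sqrt\pi+Cm.$$
Lemma 3 gives the upper bound in (i).

**Lower bound.** There is nothing to prove when $\kappa_n=o(\sqrt{p/n})$. By passing to subsequences, we may assume $\kappa_n\ge c\sqrt{p/n}$, which means $p\ge cn^{3/4}$. Fix $\eta\in(0,1)$ and put
$$\nu=\lfloor(1-\eta)p\rfloor,\qquad \kappa'=(1-\eta)^3\min(\kappa_n,1),\qquad \xi=\frac{n\kappa'}{\sqrt{\pi p}}\,\mathbf 1.$$

Let $u_0$ be the minimizer of $Q(\beta^*+u)-\xi^{\mathrm T}u$ with least norm. By Lemma 3 it exists w.h.p., and $\|u_0\|\le C\kappa'$.

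Let $u_1$ be the point nearest to $u_0$ at which some set $T$ of $\nu$ residuals are equal, breaking ties by the lexicographic order of $T$. Lemma 5 gives $\|u_1-u_0\|\le Cm/n$. Put $\beta_1=\beta^*+u_1$ and $\gamma=\zeta(\beta_1)-\xi$. Applying Lemma 2 at $u_0$ and at $u_1$,
$$\|\gamma\|\le C\big(\sqrt{nm\kappa'}+m\big)=o\big(n\kappa'/\sqrt{\log n}\big).$$
The last step uses $p\log^2n/n=o(\kappa')$. If $\kappa_n\ge1$, this is Assumption 3. Otherwise it follows from $p\le n^{4/5}$ and $\kappa'\ge c\sqrt{p/n}$.

The construction commutes with all orthogonal maps fixing $\mathbf 1$. Where it is undefined, set $T=\emptyset$ and $\gamma=0$. Lemma 6 now gives, w.h.p.,
$$\max_j|\zeta_j(\beta_1)|\le\{(1-\eta)^3+o(1)\}\frac{p^2}{n\sqrt\pi},\qquad \min_j\sigma_j(\beta_1)\ge\{(1-\eta)^2-o(1)\}\frac{p^2}{n\sqrt\pi}. \tag{A.5}$$
So $\beta_1$ is a stall point. By Lemma 3 at $u_0$,
$$\|\beta_1-\hat\beta\|=\{1+o(1)\}\,b^{-1}(\kappa').$$
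Letting $\eta\downarrow0$ proves the lower bound in (i), and also (ii). The limiting ratio follows from $b^{-1}(\kappa)\sim\kappa/\{2\sqrt\pi g(0)\}$ and the last assertion of Lemma 3. ∎

For Corollary 1, Lemma 2 gives $\|\zeta(\tilde\beta)\|=O_p(\sqrt{np})$. Apply Lemma 6 with the full orthogonal group, $\gamma=\zeta(\tilde\beta)$, and $T$ the interpolated set. It gives $\|\zeta(\tilde\beta)\|_\infty=O_p(\sqrt{n\log n})=o_p(p^2/n)$, while $\min_j\sigma_j(\tilde\beta)\ge cp^2/n$ w.h.p. ∎

## A.6 Proof of Theorem 4

Let $\phi_v$ be the $N(0,v)$ density. Define
$$Q_v(\beta)=\frac1{2n}\sum_{i,l}L_{\sqrt v}(r_i-r_l),\qquad D_v(r)=\frac{\partial Q_v}{\partial v}=\frac1{2n}\sum_{i,l}\phi_v(r_i-r_l).$$
The sums include $i=l$, which only adds a constant to $Q_v$. We have $0\le Q_v-Q\le n\sqrt v$. The identity
$$D_v(r)=\frac1{4\pi n}\int\Big|\sum_le^{\mathrm i\omega r_l}\Big|^2e^{-v\omega^2/2}\,d\omega$$
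shows that $D_v(r)$ decreases in $v$. Put $v_0=h^2$, $v_1=(m/n)^2$ and $\Lambda=\log(n/h)$. The algorithm performs its line searches on $Q_{v_0}$.

### Proof of part (i)

**Step 1: preliminary bounds.** By Lemma 2, the radial derivatives of $Q$ on $\|u\|=1$ are at least $cn$. Convexity gives $Q(\beta)-Q(\beta^*)\ge cn\|u\|-Cn$. The objective never increases, so all iterates stay in a fixed ball $\|u\|\le R$, with $R\ge1$. All steps have length at most $2R$.

Let $\mathcal G(A)$ be the set of vectors in $\mathbb R^n$ with at most $Am$ entries in each closed interval of length $m/n$. We claim that, for some constant $A\ge1$, w.h.p.
$$\varepsilon-Xu\in\mathcal G(A)\quad\text{for all }\|u\|\le5R. \tag{A.6}$$
For fixed $u$, the residuals are i.i.d. with density at most $\|f\|_\infty$. Given $r_i$, the number of other residuals in $[r_i,r_i+3m/n]$ is binomial with mean at most $Cm$. A Chernoff bound and a union bound over $i$ and an $n^{-3}$-net prove (A.6).

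For $r\in\mathcal G(3A)$ and $v\le v_1$, the function $k_r(x)=\sum_l\phi_v(x-r_l)$ satisfies
$$\|k_r\|_\infty\le Cm/\sqrt v,\qquad \|k_r'\|_\infty\le Cm/v. \tag{A.7}$$
To see this, divide the line into intervals of length $\sqrt v$ and sum the Gaussian tails. For $\|u\|\le5R$ and $v\le v_1$, it follows that
$$D_v\le\frac{Cm}{\sqrt v},\qquad D_{v_1}\le C_0n,\qquad \frac{\partial^2Q_{v_1}}{\partial\beta_j^2}\le C\|X_j\|^2\le Cn. \tag{A.8}$$
The same summation shows that smoothing changes each score $a_i$ by at most $Cm/n$. Hence
$$\|\nabla Q_v(\beta)-\zeta(\beta)\|\le Cm. \tag{A.9}$$

**Step 2: a coordinate step acts as a convolution.** Let $\omega(t,v)=\min(|t|/v,\,v^{-1/2})$.

**Lemma 7.** *W.h.p., for every $\|u\|\le R$ there are $\eta_1,\ldots,\eta_p\ge0$ with $\sum_j\eta_j^2\le Cm^2\Lambda$ such that*
$$|D_v(r-tX_j)-D_{v+2t^2}(r)|\le\eta_j\,\omega(t,v)$$
*for all $j$, $|t|\le4R$ and $v\in[v_0,v_1]$.*

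*Proof.* First fix a deterministic $r\in\mathcal G(A)$, together with $t\ne0$ and $v$. For $x\in\mathbb R^n$, put
$$\Gamma(x)=\{D_v(r-tx)-D_{v+2t^2}(r)\}/\omega(t,v).$$
Let $Z\sim N(0,I_n)$. The terms with $i\ne l$ cancel in expectation, so
$$|\mathbb E\Gamma(Z)|=\frac{\phi_v(0)-\phi_{v+2t^2}(0)}{2\omega(t,v)}\le C.$$

Let $\mathcal X=\{x:r-tx\in\mathcal G(3A)\}$. The expected number of entries of $r-tZ$ in an interval of length $m/n$ is at most $Am$, because it is an average of counts of $r$ in translated intervals. Conditioning on one entry as in Step 1 gives $\mathrm P(Z\notin\mathcal X)\le ne^{-cm}$. This is smaller than every power of $1/n$.

For any two vectors $y,y'$,
$$D_v(y)-D_v(y')=\frac1{2n}\sum_i\big\{(k_y+k_{y'})(y_i)-(k_y+k_{y'})(y_i')\big\}.$$
By (A.7), the restriction of $\Gamma$ to $\mathcal X$ is Lipschitz. If $|t|\le\sqrt v$, the constant is $Cm/\sqrt n$ in the Euclidean metric. If $|t|>\sqrt v$, it is $Cm/n$ in the Hamming metric. Let $\tilde\Gamma$ be the McShane extension of this restriction, which has the same constant on $\mathbb R^n$.

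Gaussian concentration in the first case, and McDiarmid's inequality in the second, show that $\tilde\Gamma(Z)-\mathbb E\tilde\Gamma(Z)$ is sub-Gaussian with variance proxy $Cm^2/n$.

The same Lipschitz bounds hold for $\Gamma$ on all of $\mathbb R^n$ with $m$ replaced by $n$. Comparison at a point of $\mathcal X$ with norm at most $n$ gives
$$|\Gamma(Z)-\tilde\Gamma(Z)|\le n^C(1+\|Z\|)\,1\{Z\notin\mathcal X\}.$$
Thus $|\mathbb E\tilde\Gamma(Z)|\le C$.

Now fix one pair $(t_j,v_j)$ for each column, with corresponding extension $\tilde\Gamma_j$. The columns are independent, so with probability at least $1-e^{-x}$,
$$\sum_j\tilde\Gamma_j(X_j)^2\le Cp+C\frac{m^2}n(p+x). \tag{A.10}$$

Condition on $\varepsilon$. Take nets of mesh $(h/n)^{C_1}$ for $r\in(\varepsilon+[-n,n]^n)\cap\mathcal G(A)$ and for all the pairs $(t_j,v_j)$, with $t_j\neq0$. These nets do not depend on $X$, and together they have at most $e^{Cn\Lambda}$ points. Taking $x=Cn\Lambda$ in (A.10) gives the bound $Cm^2\Lambda$ at all net points, w.h.p.

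Consider an actual residual vector $r$ and arbitrary pairs $(t_j,v_j)$. By (A.6), the nearest net points satisfy $r^\circ-t_j^\circ X_j\in\mathcal G(3A)$. So $\tilde\Gamma_j(X_j)=\Gamma_j(X_j)$ at these net points.

The numerator of $\Gamma(X_j)$ vanishes at $t=0$, and its derivatives in $(r,t,v)$ up to order two are at most $(n/h)^C$. Since $1/\omega=\max(v,|t|\sqrt v)/|t|$, the function $|\Gamma(X_j)|$ is $(n/h)^C$-Lipschitz in $(r,t,v)$. For large $C_1$ the bound therefore extends from the nets. Take $\eta_j=\sup_{t,v}|\Gamma(X_j)|$. ∎

**Step 3: a potential function.** With $C_0$ as in (A.8), define
$$H_v=(D_v(r)-C_0n)_+,\qquad \Phi(\beta)=\int_{v_0}^{v_1}H_v^2\,dv.$$
The function $H_v$ decreases in $v$ and vanishes for $v\ge v_1$. Also $0\le\Phi\le Cm^2\Lambda$.

Fix an iterate $\beta$ and a coordinate $j$. Put $G=\nabla Q_{v_1}(\beta)$, and let $\ell(t)$ be the change in $Q_{v_0}$ when $t$ is added to $\beta_j$. Apply (A.8) and Lemma 7 to the identity $Q_{v_0}=Q_{v_1}-\int_{v_0}^{v_1}D_v\,dv$. Since
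$$\int_{v_0}^{v_1}(D_v-D_{v+2t^2})\,dv=\int_{v_0}^{v_0+2t^2}D_v\,dv-\int_{v_1}^{v_1+2t^2}D_v\,dv,$$
we obtain, for $|t|\le4R$,
$$\Big|\ell(t)-G_jt-\int_{v_0}^{v_0+2t^2}H_v\,dv\Big|\le C_2\big(nt^2+\Lambda\eta_j|t|\big). \tag{A.11}$$

Let $t_*$ minimize $\ell$, let $\tau=|t_*|$, and let $\beta^+$ be the updated point. Put
$$I=\int_{v_0}^{v_0+2\tau^2}H_v^2\,dv.$$
Monotonicity gives $\tau H_{v_0+2\tau^2}\le\sqrt{I/2}$. By Lemma 7,
$$\begin{aligned}\Phi(\beta^+)&\le\int_{v_0}^{v_1}\{H_{v+2\tau^2}+\eta_j\omega(\tau,v)\}^2dv\\&\le\Phi(\beta)-I+C\Lambda\eta_j\sqrt I+C\Lambda\eta_j^2\\&\le\Phi(\beta)-I/2+C\Lambda^2\eta_j^2.\end{aligned} \tag{A.12}$$

We next show that a large partial derivative forces either a decrease in the loss or a large value of $I$:
$$G_j^2\le C\{-n\ell(t_*)+I+\Lambda^2\eta_j^2\}. \tag{A.13}$$
Since $\ell(t_*)\le0$, we may assume $|G_j|>12C_2\Lambda\eta_j$. By symmetry, assume $G_j<0$. Then (A.11) shows that $\ell(t)<0$ for small $t>0$, so $\tau>0$. Put $\delta=|G_j|/(20C_2n)$. As $|G_j|\le3n$, we may enlarge $C_2$ so that $\delta\le1$.

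If $\tau\ge\delta$, then (A.11) and Cauchy–Schwarz give
$$\ell(t_*)\le\ell(\delta)\le-|G_j|\delta/2+\delta\sqrt{2I},$$
which implies (A.13).

If $\tau<\delta$, apply (A.11) at $2\tau$ and at $t_*$:
$$0\le\ell(2\tau)-\ell(t_*)\le-|G_j|\tau+6\tau^2H_{v_0+2\tau^2}+C_2(5n\tau^2+3\Lambda\eta_j\tau).$$
The last term is at most $|G_j|\tau/2$. So $|G_j|\le12\sqrt{I/2}$, and (A.13) holds again.

Set $W(\beta)=Q_{v_0}(\beta)-Q_{v_0}(\hat\beta)+\Phi(\beta)/n$. Combining (A.12) with (A.13) and averaging over $j$ yields
$$\mathbb E_jW(\beta^+)\le W(\beta)-\frac{c\|G\|^2}{np}+\frac{Cm^2\Lambda^3}{np}. \tag{A.14}$$

**Step 4: contraction.** Put $x=\|\beta-\hat\beta\|$ and $\chi^2=nm\sqrt{p/n}$, so that $m\le\chi$ for large $n$. Apply Lemma 2 at $\beta$ and at $\hat\beta$, and use (A.9). For $v\in[v_0,v_1]$,
$$\big\|\nabla Q_v(\beta)-n\{\nabla q(u)-\nabla q(\hat\beta-\beta^*)\}\big\|\le C(\sqrt{nmx}+\chi).$$
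Since $cI\preceq\nabla^2q\preceq CI$ on the ball, it follows that
$$\nabla Q_v(\beta)^{\mathrm T}(\beta-\hat\beta)\ge cnx^2-C\chi x,\qquad \|\nabla Q_v(\beta)\|\le C(nx+\chi).$$
At $v=v_1$ these bounds give $n^2x^2\le C(\|G\|^2+\chi^2)$. At $v=v_0$, integrate them along the segment from $\hat\beta$ to $\beta$. With $\mathcal E=(\chi^2+m^2\Lambda^3)/n$, the result is
$$cnx^2-C\mathcal E\le W(\beta)\le Cnx^2+C\mathcal E.$$

Thus (A.14) becomes $\mathbb E_jW(\beta^+)\le(1-c/p)W(\beta)+C\mathcal E/p$. Iterating gives
$$\mathbb E\big[\|\beta^{(N)}-\hat\beta\|^2\mid X,y\big]\le Ce^{-cN/p}+C\mathcal E/n.$$
Finally, $\mathcal E/n=(p/n)(\sqrt{\vartheta_n}+\vartheta_n\Lambda^3)$. ∎

### Proof of part (ii)

Start at the point $\beta_1$ constructed in Section A.5 with $\eta=1/2$. It satisfies the two stated distance bounds. By (A.5) and convexity, moving from $\beta_1$ by $t$ along any coordinate raises $Q$ by at least $c|t|p^2/n$.

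Let an iterate lie at distance $d$ from $\beta_1$. Recall that $Q$ is $3n$-Lipschitz and $0\le Q_{h^2}-Q\le nh$. Any coordinate step $t$ that does not increase $Q_{h^2}$ therefore satisfies
$$c|t|p^2/n\le6nd+nh.$$
Each update multiplies $d+h$ by at most $1+Cn^2/p^2$, which is at most $n$ for large $n$. Initially $d=0$, so $d\le hn^N$ after $N$ updates. ∎
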